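\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage{titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\bfseries}{\thesubsubsection}{0.5em}{}[.]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Mer}{\mathcal{M}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Ce}{\mathcal{C}}
\newcommand{\mean}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\begin{center}
{\Large Only the solutions of Euler and Lagrange have entire parametrizations:\\[2pt]
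the planar three-body problem at non-zero energy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Non-integrability theorems do not prevent individual solutions of the three-body problem from having a closed form. We study the solutions whose positions and time are entire functions of a common parameter, as in Kepler's problem. For the planar problem with arbitrary positive masses and non-zero energy, we prove that these are exactly the homographic solutions of Euler and Lagrange. No growth condition is imposed. The same holds for meromorphic functions, provided that the masses are distinct and satisfy no relation $m_i^{-1/2}=m_j^{-1/2}+m_k^{-1/2}$. Consequently, the Riemann surface of every non-homographic planar solution of non-zero energy is hyperbolic, and no change of variable makes its Sundman series converge everywhere. If the angular momentum is non-zero as well, then no arc of the trajectory lies on an orbit of a representation of $\mathrm{SO}(2)$. The proof combines valuations with Nevanlinna theory.

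\paragraph{Keywords.}
Three-body problem $\cdot$ Closed-form solutions $\cdot$ Orbits of representations $\cdot$ Value distribution

\paragraph{MSC2020 codes.}
70F07 $\cdot$ 70F15 $\cdot$ 34M05 $\cdot$ 30D35

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Two bodies that obey Newton's law move on conics, and their motion can be written down completely. Euler and Lagrange extended these formulas to the motions of three bodies whose triangle keeps its shape, which are called \emph{homographic}. A century later, Bruns \cite{Bruns} and Poincar\'e \cite{Poincare} ended the hope of integrating the problem as a whole. Their theorems, however, concern first integrals, and therefore all solutions at once. A non-integrable system can still have explicit solutions, as the homographic ones show. Are there any others?

To give this question a meaning, we must say what a closed form is. We ask that the positions and the time be entire functions, or more generally meromorphic functions on $\C$, of an auxiliary parameter. This admits polynomials, exponential sums, elliptic functions, theta functions and Bessel functions of integer order, among many others. The three examples below motivate this choice.

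\begin{example}[Kepler motion, Section \ref{subsec:3body}]
On a Kepler ellipse of eccentricity $e$, in suitable units, the position is $(\cos s-e,\sqrt{1-e^2}\sin s)$ at time $s-e\sin s$. All three functions are entire, although for $e\neq0$ the position is a multivalued function of complex time. Every homographic solution has such a parametrization.
\end{example}

\begin{example}[Sundman's series, Section \ref{subsec:sundman}]
Sundman \cite{Sundman} proved that, when the angular momentum is non-zero, the positions of three bodies and the time are power series in a parameter that ranges over the unit disc. One may hope that, for some well-chosen solution, another parameter gives series with an infinite radius of convergence.
\end{example}

\begin{example}[Representation orbits, Section \ref{subsec:orbits}]
Ennes and Tinarrage \cite{ET} applied their algorithm \texttt{LieDetect} to nine of Broucke's planar periodic solutions \cite{BB}. Two of the trajectories, once normalized, lie at Hausdorff distance about $10^{-2}$ from an orbit of a linear representation of $\mathrm{SO}(2)$, and several others fit visually. As these authors observe, an exact fit would yield a new closed form, which Poincar\'e's theorem does not forbid. They leave open whether the discrepancies are only numerical.
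\end{example}

\paragraph{Contributions and related work.}
The main result is Theorem \ref{th:main}. For all positive masses, a planar solution of non-zero energy has an entire parametrization if and only if it is homographic. The positions may even be allowed to have poles. The time may have poles too if the masses are not \emph{exceptional}, where we call them exceptional when
\begin{equation}\label{eq:exceptional}
m_i=m_j \qquad\text{or}\qquad m_i^{-1/2}=m_j^{-1/2}+m_k^{-1/2}
\end{equation}
for some ordering $(i,j,k)$ of the bodies. The condition on the energy holds for every periodic solution. Zero energy and spatial motions are not covered.

The strongest obstructions known so far come from monodromy and differential Galois theory, through the work of Tsygvintsev \cite{Tsy} and, more recently, of Maciejewski, Przybylska and Combot \cite{MPC}. They rule out meromorphic integrability, but do not exclude any given solution from having a closed form. Closer in form to our statement is Moeckel's proof of Saari's conjecture for three bodies in the plane \cite{Moeckel}, which classifies the solutions with constant moment of inertia. The singularities of solutions in complex time have been studied locally, for instance by Selder \cite{Selder} and Seybold \cite{Seybold}, and Zuser \cite{Zuser} described the Riemann surface of the two-body problem. We know of no earlier determination of the conformal type for three bodies.

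\paragraph{Technical aspects.}
We compare the sizes of the forces in isotropic coordinates, as Albouy and Kaloshin \cite{AK} do for central configurations. Valuations were used for that problem by Hampton and Moeckel \cite{HM}. Our count of collisions reflects the time variable $\mathrm dt/(r_1r_2r_3)$ of the global regularization \cite{Wald}. The use of logarithmic derivatives to constrain entire solutions of a differential equation is classical; see McQuillan \cite{McQ} and Rebelo and Reis \cite{RR} for foliations, and \cite{Eremenko,ENZ} for scalar equations. The difficulty here is that collisions and relative equilibria contribute terms of the same order and of opposite signs, so that the constants have to be computed.

\paragraph{Outline.}
Section \ref{sec:prelim} gathers background, and Section \ref{sec:method} describes the argument. Its local part occupies Section \ref{sec:local} and its global part Section \ref{sec:global}. Applications follow in Section \ref{sec:applications}. Appendix \ref{sec:appendix} contains a list of notations and a lemma on Euler's quintic.

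\section{Preliminaries}\label{sec:prelim}

\subsection{The planar three-body problem}\label{subsec:3body}

\subsubsection{Equations of motion}
Let $q=(q_1,q_2,q_3)\colon J\to(\R^2)^3$ be a collision-free solution on an open interval, with masses $m_1,m_2,m_3>0$. We choose units in which the gravitational constant and the total mass equal $1$. Identify $\R^2$ with $\C$, and put
\[
z_1=q_3-q_2,\quad z_2=q_1-q_3,\quad z_3=q_2-q_1,\qquad w_k=\overline{z_k},\qquad r_k=|z_k|.
\]
These are analytic functions of time, with $\sum z_k=\sum w_k=0$ and $r_k^2=z_kw_k$. Newton's equations are
\begin{equation}\label{eq:newton}
\ddot z_k=-\frac{z_k}{r_k^3}+m_k\sum_{j}\frac{z_j}{r_j^3},
\qquad
\ddot w_k=-\frac{w_k}{r_k^3}+m_k\sum_{j}\frac{w_j}{r_j^3}.
\end{equation}
Set $I=\sum r_k^2/m_k$ and $U=\sum 1/(m_kr_k)$. There are real constants $h$ and $c$ such that
\begin{equation}\label{eq:integrals}
\frac12\sum_k\frac{\dot z_k\dot w_k}{m_k}=U+h,
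\qquad
\sum_k\frac{\dot z_kw_k-z_k\dot w_k}{m_k}=2ic,
\qquad
\ddot I=2U+4h.
\end{equation}
Up to the factor $m_1m_2m_3$, they are the \emph{energy} and the \emph{angular momentum} in the frame of the center of mass. The third equation is the Lagrange--Jacobi identity.

\subsubsection{Shape}
We write $\hat z_k=z_k/z_1$, $\hat w_k=w_k/w_1$ and $\hat r_k=r_k/r_1$. The \emph{shape} of the triangle is described by $u=\hat z_2$ and $v=\hat w_2$. One has
\begin{equation}\label{eq:shape}
\hat r_2^2=uv,\qquad \hat r_3^2=(1+u)(1+v),\qquad (u-v)^2=\prod_{\pm,\pm}(1\pm\hat r_2\pm\hat r_3),
\end{equation}
the last identity being Heron's formula. The solution is homographic when $u$ is constant.

If $\ddot z_k=-\lambda z_k$ for all $k$ at some real time, then Equation \eqref{eq:newton} gives $\lambda=U/I>0$, and the configuration is \emph{central}. By the theorems of Euler and Lagrange, $u$ then takes one of five values \cite{Wintner}. Along a homographic solution, $z_1$ therefore solves a Kepler problem, of some energy $E$. Levi-Civita's substitution $z_1=\xi^2$, $\mathrm dt=|z_1|\,\mathrm ds$ turns it into $\mathrm d^2\xi/\mathrm ds^2=E\xi/2$. Hence the time and all the coordinates extend to entire functions of $s$.

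\subsubsection{Parametrizations}
Let $\Mer$ be the field of meromorphic functions on $\C$. A \emph{meromorphic parametrization} of $q$ is a pair $(t,X)\in\Mer\times\Mer^6$, with $t$ non-constant, such that $X=q\circ t$ near some point $s_0$ with $t(s_0)\in J$. Here $q$ is continued analytically to a neighborhood of $J$. The parametrization is \emph{entire} if $t$ and $X$ are.

Given a parametrization, we regard $z_k$ and $w_k$ as elements of $\Mer$. A prime denotes $\mathrm d/\mathrm ds$, and we put $\theta=t'$ and $\dot f=f'/\theta$.

\begin{lemma}\label{lem:distances}
The germs $r_k\circ t$ at $s_0$ extend to elements of $\Mer$.
\end{lemma}

\begin{proof}
Their squares lie in $\Mer$, so they generate a Galois extension of $\Mer$, whose automorphisms act on the $r_k$ by changes of sign. By Equation \eqref{eq:integrals}, $U\in\Mer$. Thus the sum of the $1/(m_kr_k)$ over the indices whose sign is changed by a given automorphism vanishes. All these terms are positive at $s_0$, so there is no such index.
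\end{proof}

Equations \eqref{eq:newton}, \eqref{eq:integrals} and \eqref{eq:shape} now hold in $\Mer$.

\subsection{Valuations}

A \emph{valuation} is a multiplicative map $\|\cdot\|\colon\Mer\to\Gamma\cup\{0\}$, vanishing only at $0$ and equal to $1$ on $\C^*$, such that $\|f+g\|\le\max(\|f\|,\|g\|)$. Here $\Gamma$ is a totally ordered Abelian group, written multiplicatively, which we may take to be divisible. In Section \ref{sec:local}, we write $f=O(\delta)$ for $\|f\|\le\delta$, $f=o(\delta)$ for $\|f\|<\delta$, and $f\sim g$ for $\|f-g\|<\|g\|$.

By Chevalley's theorem \cite[Th.~3.1.1]{EP}, if $A$ is a ring with $\C\subset A\subset\Mer$ and $\mathfrak a$ is a proper ideal of $A$, then some valuation is $\le1$ on $A$ and $<1$ on $\mathfrak a$. This has the following standard consequence.

\begin{lemma}\label{lem:chevalley}
Let $(\ell_j)$ and $(y_i)$ be finite families in $\Mer$. Suppose that every valuation with $\max_j\|\ell_j\|\le1$ satisfies $\max_i\|y_i\|\ge1$. Then there are constants $C$ and $d$ such that, away from the poles of these functions,
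\[
1\le C\Big(1+\sum_j|\ell_j(s)|\Big)^{d}\max_i|y_i(s)|.
\]
\end{lemma}

\begin{proof}
By Chevalley's theorem, the $y_i$ generate the unit ideal of $\C[\ell,y]$. Thus $1=\sum_i y_iP_i(\ell,y)$ for some polynomials $P_i$. This gives the inequality where $\max_i|y_i(s)|\le1$, and it is trivial elsewhere.
\end{proof}

\subsection{Value distribution}

Let $\langle\cdot\rangle$ denote the mean over the circle $|s|=\rho$. For a function $n\colon\C\to\R$ with closed discrete support, put
\[
N[n]=n(0)\log\rho+\sum_{0<|s|<\rho}n(s)\log(\rho/|s|).
\]
For $f\in\Mer$ and $a\in\C\cup\{\infty\}$, the counting functions $N(f,a)$ and $\overline N(f,a)$ are obtained in this way from the solutions of $f=a$, with and without multiplicity. The \emph{characteristic} of $f$ is $T(f)=\langle\log^+|f|\rangle+N(f,\infty)$. Estimates on these functions are meant for $\rho\to\infty$ outside a set of finite length, with the usual meaning of $O(\cdot)$. We use the following facts \cite[Ch.~1--3]{Hayman}.

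\begin{enumerate}[label=(N\arabic*)]
\item\label{N1} \emph{Jensen's formula.} If $f\ne0$, then $\langle\log|f|\rangle=N[\ord f]+O(1)$. Hence
\[
T(f/g)=\mean{\log\max(|f|,|g|)}-N[\min(\ord f,\ord g)]+O(1).
\]
\item\label{N2} \emph{First main theorem.} If $f$ is non-constant and $a\in\C$, then
\[
T(f)=N(f,a)+\Big\langle\log\frac{\max(1,|f|)}{|f-a|}\Big\rangle+O(1).
\]
In particular $N(f,a)\le T(f)+O(1)$.
\item\label{N3} \emph{Logarithmic derivative and second main theorem.} If $f$ is non-constant and $a_1,\dots,a_l$ are distinct points of $\C\cup\{\infty\}$, then
\[
\mean{\log^+|f'/f|}\le E,\qquad (l-2)\,T(f)\le\sum_j\overline N(f,a_j)+E,
\]
where $E=O(\log^+T(f)+\log\rho)$. If $f$ is rational, one can take $E=O(1)$.
\item\label{N4} Sums, products, quotients and roots in $\Mer$ of monic polynomials have characteristic at most $O(1)$ plus the sum of the characteristics of the terms or coefficients involved. Moreover, $T(f')\le2T(f)+E$. If $T(f)=O(\log\rho)$, then $f$ is rational.
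\end{enumerate}

\section{Description of the method}\label{sec:method}

We argue by contradiction. Until Theorem \ref{th:main}, we work under the following hypothesis.

\begin{center}\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Model.} The planar solution $q$ has energy $h\neq0$, is not homographic, and has a meromorphic parametrization $(t,X)$. In particular, $u$ and $v$ are non-constant elements of $\Mer$.
\end{minipage}}\end{center}

The idea is to count the zeros of $\theta=t'$ in two ways. A triangle that changes shape has many collisions in complex time, and $\theta$ must vanish at each of them. On the other hand, $\theta$ cannot grow fast enough to have so many zeros. There are four steps.

\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4.5em]
\item \textbf{Time scale} (Section \ref{subsec:step1}). Up to logarithmic derivatives, $\theta$ is at most the size of the triangle, divided by the cube of the distance from its shape to a finite set.
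\item \textbf{Collisions and poles} (Section \ref{subsec:step2}). Collisions have even multiplicity and force zeros of $\theta$. The time has no poles unless the masses are exceptional.
\item \textbf{Growth of the shape} (Section \ref{subsec:step3}). When $t$ is entire, comparing the first two steps shows that $u$, $v$ and $\theta/r_1$ have negligible characteristic.
\item \textbf{Growth of the size} (Section \ref{subsec:step4}). The same then holds for $r_1$. The functions involved are thus rational, and in that case Step 3 says that $u$ is constant.
\end{enumerate}

\begin{center}
\begin{tabular}{||c|c|c|c|c||}\hline
Step 1&Step 2&Step 3&Step 4&Classification\\\hline
Prop.~\ref{prop:timescale}&Props.~\ref{prop:collisions} and \ref{prop:poles}&Prop.~\ref{prop:shape}&Prop.~\ref{prop:size}&Th.~\ref{th:main}\\\hline
\end{tabular}
\end{center}

\section{Local analysis}\label{sec:local}

\subsection{Step 1: Time scale}\label{subsec:step1}

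Put $\alpha_k=\dot z_k/z_k$ and $\beta_k=\dot w_k/w_k$. Let $\Li$ be the finite set of non-zero functions among
\[
u,\quad 1+u,\quad r_k,\quad I,\quad \dot I,\quad \alpha_k,\quad \beta_k\qquad(k=1,2,3).
\]
Fix a valuation. A \emph{time scale} for it is an element $\tau\in\Gamma$ such that $\|\dot f\|\le\|f\|/\tau$ for all $f\in\Li$. Nothing is asked of the $z_k$ themselves, because the triangle may rotate much faster than it deforms. We set
\[
Z=\max_k\|z_k\|,\qquad W=\max_k\|w_k\|,\qquad R=\max_k\|r_k\|,\qquad R_0=\min_k\|r_k\|.
\]
At least two of the $z_k$ have norm $Z$, since their sum vanishes, and likewise for the $w_k$. Hence $R^2=ZW$. The valuation is called \emph{degenerate} if $R_0<R$. If it is not, then all the $\hat z_k$, $\hat w_k$ and $\hat r_k$ have norm $1$.

\subsubsection{Degenerate triangles}
In a degenerate triangle, one force dominates the others.

\begin{lemma}\label{lem:types}
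Suppose that the valuation is degenerate. After relabelling the bodies, and possibly exchanging $z$ and $w$, we have $\|r_1\|=R_0$, $\|z_1\|<Z$, and one of the following types:
\[
\text{(a)}\ \ \|w_1\|=\|w_2\|=\|w_3\|,\qquad\text{(b)}\ \ \|w_2\|<W,\qquad\text{(c)}\ \ \|w_1\|<W.
\]
In all three types, $\|z_3\|=Z$, $\|w_3\|=W$, and
\begin{equation}\label{eq:dominant_w}
\ddot w_1\sim-(1-m_1)\,w_1/r_1^3,\qquad \ddot w_j\sim m_jw_1/r_1^3\quad(j=2,3).
\end{equation}
In types (a) and (c), we also have
\begin{equation}\label{eq:dominant_z}
\ddot z_1\sim-(1-m_1)\,z_1/r_1^3,\qquad \|\ddot z_3/z_3\|<R_0^{-3}.
\end{equation}
\end{lemma}

\begin{proof}
Choose the labels so that $\|r_1\|=R_0$. Then $\|z_1w_1\|<ZW$, so we may assume that $\|z_1\|<Z$. At most one $w_k$ has norm less than $W$, which gives the three types. Since $w_k/r_k^3=1/(z_kr_k)$, this term is strictly largest for $k=1$. In types (a) and (c), we have $\|r_1\|<\|r_2\|=\|r_3\|$, and the same is true of $z_k/r_k^3=1/(w_kr_k)$. The claims now follow from Equation \eqref{eq:newton}.
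\end{proof}

We use this relabelling only in arguments that do not involve $u$ and $v$.

\subsubsection{Almost central configurations}
For $\sigma\in\{\pm1\}^3$, define the real form
\[
E_\sigma(x_1,x_2,x_3)=\sum m_kx_k^2\,(\sigma_jx_i^3-\sigma_ix_j^3)
\]
on the plane $x_1+x_2+x_3=0$, where $(k,i,j)$ runs over the cyclic permutations of $(1,2,3)$. It equals $(x_1x_2x_3)^2$ times the determinant of the three vectors $(m_k)$, $(x_k)$ and $(\sigma_kx_k^{-2})$. We check in Lemma \ref{lem:quintic} that its roots have multiplicity at most $3$, and that none of them has a zero coordinate.

Let $\Ce\subset\C\setminus\{0,-1\}$ be the finite set of the roots of the polynomials $E_\sigma(1,x,-1-x)$ and
\begin{equation}\label{eq:quadratic}
x^2-(\omega_3^2-1-\omega_2^2)\,x+\omega_2^2,\qquad\text{where }\omega_2^3=\omega_3^3=1.
\end{equation}
These are the complex analogues of the shapes of Euler and of Lagrange. We put
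\[
D(f)=\min\big(1,\min_{a\in\Ce}\|f-a\|\big),\qquad\epsilon=\max\big(D(u),D(v)\big).
\]
If $\|f\|\le1$, then at most one of the $f-a$ has norm less than $1$. So, if a polynomial with roots in $\Ce$, of multiplicity at most $l$, takes at $f$ a value of norm at most $\delta<1$, then $D(f)^l\le\delta$.

\begin{lemma}\label{lem:central}
Suppose that the valuation is non-degenerate. Let $\|\lambda\|\le1$ and $\delta<1$. Assume that the three quantities $(\hat r_k^{-3}-\lambda)\hat z_k/m_k$ agree up to $O(\delta)$, and that so do the $(\hat r_k^{-3}-\lambda)\hat w_k/m_k$. Then $\epsilon^3\le\delta$.
\end{lemma}

\begin{proof}
Put $y_k=\hat r_k^{-3}-\lambda$ and $y=y_1/m_1$, so that $\|y\|\le1$. The hypothesis reads
\begin{equation}\label{eq:yk}
y_k=y\,m_k/\hat z_k+O(\delta)=y\,m_k/\hat w_k+O(\delta).
\end{equation}
In particular, $y(u-v)=O(\delta)$.

\smallskip\noindent\underline{First case: $\|y\|=1$.}
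Here $u-v=O(\delta)$, so $(\hat r_k-\hat z_k)(\hat r_k+\hat z_k)=O(\delta)$. One of the two factors has norm $1$. Therefore $\hat r_k=\sigma_k\hat z_k+O(\delta)$ for some signs $\sigma_k$, and Equation \eqref{eq:yk} becomes
\[
\sigma_k\hat z_k^{-2}=\lambda\hat z_k+ym_k+O(\delta).
\]
Taking the determinant gives $E_\sigma(1,u,-1-u)=O(\delta)$. Hence $D(u)^3\le\delta$, and the same bound follows for $v$.

\smallskip\noindent\underline{Second case: $\|y\|<1$.}
Let $\eta=\max(\|y\|,\delta)<1$. Since $\hat r_k^{-3}-1=y_k-y_1=O(\eta)$, there are cube roots of unity $\omega_k$, with $\omega_1=1$, such that $\hat r_k=\omega_k+O(\eta)$. By Equation \eqref{eq:shape}, the polynomial \eqref{eq:quadratic} is $O(\eta)$ at $u$ and at $v$. Thus $\epsilon^2\le\eta$, and it suffices to prove that $\|y\|\le\delta^{2/3}$.

Suppose otherwise. Then $\|u-v\|^2\le\delta^2/\|y\|^2<\|y\|$. By Heron's formula, one of the numbers $1\pm\omega_2\pm\omega_3$ vanishes. This forces the $\omega_k$ to be the three distinct cube roots of unity, and both signs to be positive. The other three factors have norm $1$, so
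\begin{equation}\label{eq:perimeter}
\|\hat r_1+\hat r_2+\hat r_3\|<\|y\|.
\end{equation}
In this situation the polynomial \eqref{eq:quadratic} is $(x-\omega_2)^2$, whence $\hat z_k\sim\omega_k$ for all $k$. As $\delta<\|y\|$, Equation \eqref{eq:yk} gives $\omega_ky_k\sim ym_k$. Expanding $\hat r_k=\omega_k\big(1-(y_k-y_1)/3\big)+o(\|y\|)$ and using $\sum\omega_k=0$, we obtain
\[
\hat r_1+\hat r_2+\hat r_3\sim-\frac y3\,(m_1+m_2+m_3)=-\frac y3 .
\]
This contradicts Equation \eqref{eq:perimeter}.
\end{proof}

\subsubsection{The bound}
We can now bound any time scale.

\begin{proposition}\label{prop:timescale}
Let $\tau$ be a time scale for a valuation.
\begin{enumerate}[label=(\roman*)]
\item If $\tau^2>R_0^3$, then the valuation is non-degenerate and $\tau\epsilon^3\le R^{3/2}$.
\item If $R_0>1$, then $\tau\le R$.
\item In all cases, $\tau\epsilon^3\le R$.
\end{enumerate}
\end{proposition}

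\begin{proof}
(i) The functions $\alpha_2-\alpha_1$, $\alpha_3-\alpha_1$ and $(\alpha_k+\beta_k)/2$ have the form $\dot f/f$ with $f\in\Li$, so they are $O(1/\tau)$. Put $\nu=\max(\|\alpha_1\|,1/\tau)$. From $\ddot z_k/z_k=\alpha_k^2+\dot\alpha_k$ and its analogue for $w_k$, we get
\begin{equation}\label{eq:rotation}
\ddot z_k/z_k=\alpha_1^2+O(\nu/\tau),\qquad \ddot w_k/w_k=\alpha_1^2+O(\nu/\tau).
\end{equation}
So either these six quotients are all $O(\tau^{-2})$, or $\nu>1/\tau$ and they are all equivalent, of norm $\nu^2$.

Suppose that the valuation is degenerate, and apply Lemma \ref{lem:types}. Since $\|\ddot w_1/w_1\|=R_0^{-3}>\tau^{-2}$, all six quotients have norm $R_0^{-3}$. Equation \eqref{eq:dominant_w} then shows that the $w_k$ have equal norms. The type is therefore (a), and Equation \eqref{eq:dominant_z} is contradicted.

Hence $R_0=R$. By Equation \eqref{eq:newton} the six quotients are $O(R^{-3})$, and so $\nu\le R^{-3/2}$. Put $\lambda=-\alpha_1^2r_1^3$ and $\delta=R^{3/2}/\tau<1$. Equation \eqref{eq:newton} says that
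\begin{equation}\label{eq:balance}
\frac{\hat z_k}{m_k}\Big(\hat r_k^{-3}+r_1^3\,\frac{\ddot z_k}{z_k}\Big)\quad\text{does not depend on }k,
\end{equation}
and likewise for $w$. By Equation \eqref{eq:rotation}, the terms $r_1^3\ddot z_k/z_k$ and $r_1^3\ddot w_k/w_k$ equal $-\lambda+O(\delta)$. Lemma \ref{lem:central} gives $\epsilon^3\le\delta$.

(ii) We have $\|U\|<1$ and $h\neq0$. The Lagrange--Jacobi identity yields $1=\|\ddot I\|\le\|I\|/\tau^2\le R^2/\tau^2$.

(iii) By (ii), we may assume that $R_0\le1$. If $\tau^2\le R_0^3$, then $\tau\le R_0\le R$. Otherwise (i) gives $R=R_0\le1$ and $\tau\epsilon^3\le R^{3/2}\le R$.
\end{proof}

\subsection{Step 2: Collisions and poles}\label{subsec:step2}

We now fix a point $s_1\in\C$ and use the valuation $\|f\|=\exp(-\ord f)$, where $\ord$ is the order of vanishing at $s_1$. If $t(s_1)$ is finite, we translate time so that $t(s_1)=0$. Let $p=\ord t\neq0$, so that $\ord\theta=p-1$, and let $\tau=\|t\|$.

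Near $s_1$, every non-zero $f\in\Mer$ is a Laurent series in $t^{1/p}$. Its leading exponent in $t$ is $\gamma(f)=(\ord f)/p$, and $\|f\|=\tau^{\gamma(f)}$. Differentiating term by term, we see that
\begin{equation}\label{eq:exponent}
\|\dot f\|\le\|f\|/\tau,\qquad \ddot f/f=\gamma(f)\big(\gamma(f)-1\big)\,t^{-2}+o(\tau^{-2}),
\end{equation}
and that $\ddot f$ has no term in $t^{-1}$ or $t^{-2}$. In particular, $\tau$ is a time scale.

\subsubsection{Absence of cancellation}
At complex times the forces could balance each other. We first show that this cannot hide a singularity.

\begin{lemma}\label{lem:nocancel}
The following holds at every point $s_1$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the valuation is non-degenerate and that all the $\ddot z_k/z_k$ and $\ddot w_k/w_k$ are $o(R^{-3})$. Then $\hat z_k(s_1)=\hat w_k(s_1)=\pm\sqrt{m_1/m_k}$, and the masses are exceptional.
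\item One has $\tau^2\le R_0^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Evaluating Equation \eqref{eq:balance} and its analogue for $w$ at $s_1$, we find that $\hat z_k(s_1)$ and $\hat w_k(s_1)$ both equal $e_k=m_k\hat r_k(s_1)^3/m_1$. Thus $\hat r_k(s_1)=\pm e_k$ and $e_k^2=\pm m_1/m_k$. Each $e_k$ is therefore non-zero, and either real or purely imaginary. Since $e_1=1$ and $\sum e_k=0$, all three are real. Their vanishing sum is the second relation of Equation \eqref{eq:exceptional}.

(ii) Suppose that $\tau^2>R_0^3$. By Proposition \ref{prop:timescale}(i) and Equation \eqref{eq:exponent}, part (i) applies. Write $\hat z_k=e_k(1+\xi_k)$ and $\hat w_k=e_k(1+\eta_k)$, and let $\delta$ be the largest norm of the $\xi_k$ and $\eta_k$. We have $0<\delta<1$, because $u$ is not constant. Moreover,
\[
\frac{\ddot z_k}{z_k}-\frac{\ddot z_1}{z_1}=\frac{\ddot\xi_k+2\alpha_1\dot\xi_k}{1+\xi_k}=O(\delta\tau^{-2})=o(\delta R^{-3}).
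\]
With $\lambda=-r_1^3\ddot z_1/z_1$, Equation \eqref{eq:balance} now says that the three quantities
\[
\frac1{m_1}\Big(1-\frac{\xi_k+3\eta_k}{2}\Big)-\lambda\,\frac{\hat z_k}{m_k}
\]
agree up to $o(\delta)$. Multiply them by $e_k$ and add. As $\sum e_k=\sum e_k\xi_k=\sum e_k\eta_k=0$, we get $\lambda\sum e_k\hat z_k/m_k=o(\delta)$. The last sum takes the value $\sum e_k^2/m_k>0$ at $s_1$, so $\lambda=o(\delta)$. Since $\xi_1=\eta_1=0$, it follows that $\xi_k+3\eta_k=o(\delta)$ for all $k$. The equations for $w$ give $3\xi_k+\eta_k=o(\delta)$ in the same way. Hence all the $\xi_k$ and $\eta_k$ are $o(\delta)$, which is absurd.
\end{proof}

\begin{lemma}\label{lem:exponents}
Suppose that the valuation at $s_1$ is degenerate, with the labels of Lemma \ref{lem:types}.
\begin{enumerate}[label=(\roman*)]
\item In type (b), $\tau^2\le R_0^3\|w_2\|/W<R_0^3$.
\item In all types, $\gamma(z_3)\in\{0,1\}$. In types (b) and (c), $\gamma(w_3)\in\{0,1\}$ as well.
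\item In types (a) and (c), the exponents $\gamma=\gamma(z_1)$ and $\gamma'=\gamma(w_1)$ satisfy $\gamma(\gamma-1)=\gamma'(\gamma'-1)$. This number is zero unless $\tau^2=R_0^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
In type (b), Equation \eqref{eq:dominant_w} gives $WR_0^{-3}=\|\ddot w_2\|\le\|w_2\|\tau^{-2}$, which is (i). Equation \eqref{eq:newton} then shows that $\ddot z_3/z_3$ and $\ddot w_3/w_3$ are $O(R_0^{-3})=o(\tau^{-2})$. In the other cases of (ii), the quotient concerned is $o(R_0^{-3})$ by Lemma \ref{lem:types}, and so $o(\tau^{-2})$ by Lemma \ref{lem:nocancel}. Equation \eqref{eq:exponent} gives (ii). Finally, in types (a) and (c), the quotients $\ddot z_1/z_1$ and $\ddot w_1/w_1$ are equivalent, of norm $R_0^{-3}\le\tau^{-2}$. Comparing their coefficients of $t^{-2}$ gives (iii).
\end{proof}

\subsubsection{Collisions}
Define the integers
\[
n=\min_k\ord r_k,\qquad n^*=\max_k\ord r_k,\qquad i_z=\max_k\ord z_k-\min_k\ord z_k,
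\]
and define $i_w$ as $i_z$. Thus $i_z$ is the multiplicity with which $u$ takes one of the values $0,-1,\infty$ at $s_1$, and it is zero if $u$ takes another value.

\begin{proposition}\label{prop:collisions}
At every point where $t$ is finite, $i_z$ and $i_w$ are even, and
\[
\ord\theta-n\ \ge\ \frac{i_z+i_w}{2}\ \ge\ n^*-n .
\]
\end{proposition}

\begin{proof}
Here $p\ge1$ and $\tau<1$. Lemma \ref{lem:nocancel}(ii) reads $2p\ge3n^*$. Whatever the sign of $n^*$, this implies $p>n^*$, that is, $\ord\theta\ge n^*$. If the valuation is non-degenerate, then $i_z=i_w=0$ and $n=n^*$, and we are done. Otherwise we consider the three types.

\smallskip\noindent\underline{Type (a).} We have $i_w=0$ and $i_z=2(n^*-n)$, which gives the result.

\smallskip\noindent\underline{Type (b).} The orders of $r_1$, $r_2$ and $r_3$ are $n^*=n+i_z/2$, $n+i_w/2$ and $n$. They are integers, so $i_z$ and $i_w$ are even. By Lemma \ref{lem:exponents}(ii), $n\ge0$, and hence $n^*\ge1$. Lemma \ref{lem:exponents}(i) now gives $2p\ge3n^*+i_w>2n^*+i_w$. Therefore $\ord\theta\ge n^*+i_w/2=n+(i_z+i_w)/2$.

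\smallskip\noindent\underline{Type (c).} We have $n^*-n=(i_z+i_w)/2$, so only the parity remains. By Lemma \ref{lem:exponents}(ii), the exponents $\gamma$ and $\gamma'$ of $z_1$ and $w_1$ are positive. The inequality $\tau^2\le R_0^3$ reads $\gamma+\gamma'\le4/3$. If it were strict, Lemma \ref{lem:exponents}(iii) would give $\gamma=\gamma'=1$, which is impossible. So $\gamma+\gamma'=4/3$, and the relation $(\gamma-\gamma')(\gamma+\gamma'-1)=0$ gives $\gamma=\gamma'=2/3$. The exponents of $z_3$ and $w_3$ are smaller, hence zero. Thus $i_z=i_w=2p/3$, and this integer is even.
\end{proof}

\subsubsection{Poles of the time}
Bodies that escape to infinity normally produce logarithms, which a meromorphic parametrization cannot carry. The next result is needed only when $t$ is not assumed to be entire.

\begin{proposition}\label{prop:poles}
If $t$ has a pole, then the masses are exceptional.
\end{proposition}

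\begin{proof}
At a pole, $\tau>1$. Lemma \ref{lem:nocancel}(ii) gives $R_0\ge\tau^{2/3}>1$, and Proposition \ref{prop:timescale}(ii) gives $R\ge\tau$. If the valuation is degenerate, we use the labels of Lemma \ref{lem:types}. In every case, we then have $\gamma(z_3)+\gamma(w_3)\ge2$. So, whenever these two exponents lie in $\{0,1\}$, we have $Z=W=R=\tau$.

\smallskip\noindent\underline{Non-degenerate case.}
All the quotients $\ddot z_k/z_k$ and $\ddot w_k/w_k$ are $O(R^{-3})=o(\tau^{-2})$, so $Z=W=R=\tau$. Then $\ddot z_k$ and $\ddot w_k$ are $O(\tau^{-2})$. Having no term in $t^{-2}$, they are $o(\tau^{-2})$. Lemma \ref{lem:nocancel}(i) applies, and the masses are exceptional.

\smallskip\noindent\underline{Type (a).}
By Lemma \ref{lem:exponents}(ii), $\gamma(z_1)<\gamma(z_3)\le1\le\gamma(w_3)=\gamma(w_1)$. Moreover $\gamma(z_1)+\gamma(w_1)\ge4/3$. The two exponents are thus distinct and their sum is not $1$, contradicting Lemma \ref{lem:exponents}(iii).

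\smallskip\noindent\underline{Type (b).}
We have $Z=W=R=\tau$ and $R_0^3>\tau^2$. So the exponents $\gamma=\gamma(z_1)$ and $\gamma'=\gamma(w_2)$ lie in $(1/3,1)$. By Equation \eqref{eq:dominant_w}, $\ddot w_2\sim m_2w_1/r_1^3$. Besides, $\ddot z_1$ has exponent $\gamma-2$, which exceeds those of $z_1/r_1^3$ and $z_3/r_3^3$. Thus $\ddot z_1\sim m_1z_2/r_2^3$. Comparing exponents gives
\[
\gamma'-2=1-\tfrac32(1+\gamma),\qquad \gamma-2=1-\tfrac32(1+\gamma'),
\]
that is, $\gamma=\gamma'=3/5$.

The terms $z_k/r_k^3$ now have exponents $-9/5$, $-7/5$ and $-2$, and the $w_k/r_k^3$ have exponents $-7/5$, $-9/5$ and $-2$. Write $f\approx g$ when $f/g$ is a non-zero constant plus $O(\tau^{-2/5})$. Equation \eqref{eq:newton} gives $z_2\approx t$ and $w_1\approx t$, and then
\begin{equation}\label{eq:threefifths}
\ddot z_1\approx t^{-1/2}w_2^{-3/2},\qquad \ddot w_2\approx t^{-1/2}z_1^{-3/2}.
\end{equation}
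We claim that $z_1\approx t^{3/5}\approx w_2$. If not, these two functions are constant multiples of $t^{3/5}(1+\xi t^{-x}+\cdots)$ and $t^{3/5}(1+\eta t^{-x}+\cdots)$, for some $0<x<2/5$ and some $(\xi,\eta)\in\C^2\setminus\{0\}$. Equation \eqref{eq:threefifths} yields
\[
\mu\xi=-\tfrac32\eta,\qquad\mu\eta=-\tfrac32\xi,\qquad\text{where}\quad\mu=\tfrac{25}{6}\big(\tfrac35-x\big)\big(\tfrac25+x\big).
\]
This requires $\mu^2=9/4$, whereas $0<\mu\le25/24$. The claim follows.

Consequently $1/r_1\approx t^{-4/5}\approx1/r_2$, and these two functions have no term in $t^{-1}$. The function $1/r_3$ has one, as $\gamma(r_3)=1$. So $\ddot I=2U+4h$ has a term in $t^{-1}$, which is impossible.

\smallskip\noindent\underline{Type (c).}
Again $Z=W=R=\tau$. We have $z_3\sim-z_2$ and $w_3\sim-w_2$, hence $r_3\sim\pm r_2$. By Equation \eqref{eq:newton},
\[
\frac{\ddot z_2}{m_2}-\frac{\ddot z_3}{m_3}=-\frac{z_2}{r_2^3}\Big(\frac1{m_2}\pm\frac1{m_3}+o(1)\Big).
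\]
The factor $z_2/r_2^3$ has exponent $-2$, and the left-hand side has no term in $t^{-2}$. Therefore $m_2=m_3$.
\end{proof}

\section{Global analysis}\label{sec:global}

In Sections \ref{subsec:step3} and \ref{subsec:step4}, we assume in addition that $t$ is entire. Put
\[
S=\log\rho+\log^+\max_{f\in\Li}T(f),\qquad \Sm=\{f\in\Mer\mid T(f)=O(S)\}.
\]
By \ref{N4}, $\Sm$ is a field, stable under $\mathrm d/\mathrm ds$ and algebraically closed in $\Mer$.

\subsection{Step 3: Growth of the shape}\label{subsec:step3}

We first turn Proposition \ref{prop:timescale} into an inequality between complex numbers. Let
\[
\Lambda=1+\sum_{f\in\Li}|f'/f|,\qquad \Delta(x)=\prod_{a\in\Ce}\frac{\max(1,|x|)}{|x-a|}.
\]
The function $\Delta$ is bounded below by a positive constant.

\begin{lemma}\label{lem:pointwise}
There are constants $C$ and $d$ such that, outside a discrete subset of $\C$,
\[
|\theta|\le C\Lambda^d\,\big(\Delta(u)\Delta(v)\big)^{3/2}\max_k|r_k| .
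\]
\end{lemma}

\begin{proof}
Let $G(x)=\prod_{a\in\Ce}(x-a)$, and let $l$ be its degree. For every valuation, $D(f)=\|G(f)\|/\max(1,\|f\|)^l$. If $\|f'/f\|\le1$ for all $f\in\Li$, then $\|\theta\|$ is a time scale, and Proposition \ref{prop:timescale}(iii) gives $\|\theta\|^2D(u)^3D(v)^3\le R^2$. This means that one of the functions
\[
\frac{r_k^2\,u^{3li}\,v^{3lj}}{\theta^2\,G(u)^3\,G(v)^3},\qquad k\in\{1,2,3\},\quad i,j\in\{0,1\},
\]
has norm at least $1$. Apply Lemma \ref{lem:chevalley} to this family and take square roots.
\end{proof}

\begin{proposition}\label{prop:shape}
Suppose that $t$ is entire. Then $u$, $v$, $\hat r_2$, $\hat r_3$ and $\theta/r_1$ belong to $\Sm$. Moreover, the elements of $\Li$ are not all rational.
\end{proposition}

\begin{proof}
We compare the three quantities
\[
A=T(u)+T(v),\qquad B=N[i_z+i_w],\qquad M=\mean{\log\big(\Delta(u)\Delta(v)\big)}.
\]
They measure the growth of the shape, the number of collisions, and the proximity to central configurations. The errors in \ref{N3} are $O(S)$ for the elements of $\Li$. The same holds for $v=r_2^2/(r_1^2u)$.

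\smallskip\noindent\underline{Upper bound on the collisions.}
By \ref{N2}, applied to the values $0$, $-1$ and $\infty$,
\begin{equation}\label{eq:count1}
B\le3A+O(1).
\end{equation}

\smallskip\noindent\underline{Lower bound on the collisions.}
Apply the second main theorem to $u$ and the values $\Ce\cup\{0,-1,\infty\}$, and use \ref{N2} for the values in $\Ce$. We get
\[
T(u)+\mean{\log\Delta(u)}\le\overline N(u,0)+\overline N(u,-1)+\overline N(u,\infty)+O(S).
\]
Since $i_z$ is even, the sum of the three counting functions is at most $N[i_z]/2$. Adding the same inequality for $v$ gives
\begin{equation}\label{eq:count2}
A+M\le B/2+O(S).
\end{equation}

\smallskip\noindent\underline{Zeros of $\theta$.}
At every point, $\max_k|r_k|^2\le\max_k|z_k|\cdot\max_k|w_k|$ and $2n=\min_k\ord z_k+\min_k\ord w_k$. By \ref{N1},
\[
\mean{\log\max_k|r_k|}-N[n]\le A/2+O(1).
\]
Proposition \ref{prop:collisions}, Jensen's formula, Lemma \ref{lem:pointwise} and the bound $\langle\log\Lambda\rangle=O(S)$ now give
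\begin{equation}\label{eq:count3}
\frac B2\ \le\ \mean{\log|\theta|}-N[n]+O(1)\ \le\ \frac A2+\frac{3M}2+O(S).
\end{equation}

\smallskip\noindent\underline{Conclusion.}
Eliminating $M$ between Equations \eqref{eq:count2} and \eqref{eq:count3} yields $A\le B/4+O(S)$. With Equation \eqref{eq:count1}, we obtain
\[
A\le\tfrac34A+O(S).
\]
Thus $A$, $B$ and $M$ are $O(S)$. In particular $u,v\in\Sm$, and $\hat r_2,\hat r_3\in\Sm$ by Equation \eqref{eq:shape}. The function $\theta/r_1$ is entire by Proposition \ref{prop:collisions}, so Lemma \ref{lem:pointwise} bounds its characteristic by $3M/2+T(\hat r_2)+T(\hat r_3)+O(S)=O(S)$.

Finally, if all the elements of $\Li$ were rational, then $v$ would be rational too, and every error term above would be $O(1)$. We would obtain $T(u)=O(1)$, and $u$ would be constant.
\end{proof}

\subsection{Step 4: Growth of the size}\label{subsec:step4}

It remains possible that the size of the triangle grows much faster than its shape. We exclude this by using the fact that the solution is real.

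\begin{proposition}\label{prop:size}
If $t$ is entire, then $r_1\in\Sm$.
\end{proposition}

\begin{proof}
Let $\kappa=\theta/r_1\in\Sm$, and suppose that $r_1\notin\Sm$. Then $\phi=\theta^2/r_1^3=\kappa^2/r_1$ is transcendental over $\Sm$. Put $a=z_1'/z_1$, $b=w_1'/w_1$ and $g=\theta'/\theta$, so that
\begin{equation}\label{eq:logs}
g=\frac{\kappa'}{\kappa}+\frac{a+b}2,\qquad \frac{\phi'}{\phi}=2\,\frac{\kappa'}{\kappa}-\frac{a+b}2 .
\end{equation}
By Equation \eqref{eq:newton}, the functions
\[
P=r_1^3\,\frac{z_1\ddot z_2-z_2\ddot z_1}{z_1^2},\qquad
\widetilde P=r_1^3\,\frac{w_1\ddot w_2-w_2\ddot w_1}{w_1^2},\qquad
Q=r_1^3\,\frac{\ddot z_1}{z_1}
\]
are rational in $u$, $v$, $\hat r_2$ and $\hat r_3$. Hence they lie in $\Sm$. In terms of the variable $s$, their definitions read
\[
u''+(2a-g)u'=P\phi,\qquad v''+(2b-g)v'=\widetilde P\phi,\qquad a'+a^2-ga=Q\phi.
\]
Together with Equation \eqref{eq:logs}, the first two identities show that $a=a_0+a_1\phi$ and $b=b_0+b_1\phi$, with coefficients in $\Sm$ that satisfy
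\[
3a_1-b_1=2P/u',\qquad 3b_1-a_1=2\widetilde P/v'.
\]
The third identity then becomes a quadratic equation for $\phi$ over $\Sm$, with leading coefficient
\[
-a_1\,\frac{a_1+b_1}2+a_1^2-a_1\,\frac{a_1+b_1}2=-a_1b_1 .
\]
Therefore $a_1b_1=0$, and one of the functions $P/\dot u$ and $\widetilde P/\dot v$ is $-3$ times the other. At real times near $t(s_0)$, these two functions are complex conjugate, so they have the same modulus. Hence $P=0$. The configuration is then central at all these times, and $u$ takes only finitely many values there. So $u$ is constant, a contradiction.
\end{proof}

\subsection{Classification of the parametrizable solutions}

We can now put the four steps together.

\begin{theorem}\label{th:main}
Let $q$ be a solution of the planar three-body problem with positive masses and non-zero energy. The following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
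\item $q$ is homographic;
\item $q$ has an entire parametrization;
\item $q$ has a meromorphic parametrization $(t,X)$ in which $t$ is entire.
\end{enumerate}
If the masses are not exceptional in the sense of Equation \eqref{eq:exceptional}, they are also equivalent to:
\begin{enumerate}[label=(\roman*),start=4]
\item $q$ has a meromorphic parametrization.
\end{enumerate}
\end{theorem}

\begin{proof}
We saw in Section \ref{subsec:3body} that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv). Conversely, suppose that $q$ is not homographic and has a meromorphic parametrization. If the masses are not exceptional, then $t$ is entire by Proposition \ref{prop:poles}. It is therefore enough to reach a contradiction when $t$ is entire, for arbitrary masses.

By Propositions \ref{prop:shape} and \ref{prop:size}, the field $\Sm$ contains $u$, the $r_k$ and $\theta$. It is thus stable under $\mathrm d/\mathrm dt$, and it contains $I$, $\dot I$, the $\alpha_k-\alpha_1$ and the $\alpha_k+\beta_k$. Conservation of angular momentum reads $\sum r_k^2(\alpha_k-\beta_k)/m_k=2ic$, which shows that $2I\alpha_1\in\Sm$. As $I\neq0$, we get $\Li\subset\Sm$.

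In other words, $T^*=\max_{f\in\Li}T(f)$ satisfies $T^*=O(\log\rho+\log^+T^*)$. Hence $T^*=O(\log\rho)$, and all the elements of $\Li$ are rational. This contradicts the last statement of Proposition \ref{prop:shape}.
\end{proof}

\begin{remark}
The exponent $3$ in Lemma \ref{lem:central} matters. With exponent $4$, Equation \eqref{eq:count3} would contain $2M$ in place of $3M/2$, and the count would only give $A\le A+O(S)$. The hypothesis $h\neq0$ enters only through Proposition \ref{prop:timescale}(ii).
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Sundman's series}\label{subsec:sundman}

Say that a connected Riemann surface $Y$ \emph{carries} the solution $q$ if there are holomorphic maps $t\colon Y\to\C$ and $X\colon Y\to\C^6$, with $t$ non-constant, such that $X=q\circ t$ near a point where $t\in J$. Sundman's disc is an example. Another is the Riemann surface of the solution, obtained by continuing $q$ along all possible paths in complex time and adding the algebraic branch points at which the positions are finite.

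\begin{corollary}
Every Riemann surface that carries a non-homographic planar solution of non-zero energy has the disc as its universal cover.
\end{corollary}

\begin{proof}
The universal cover also carries the solution. It is not the sphere, since $t$ is not constant, and it is not $\C$, by Theorem \ref{th:main}. We conclude by the uniformization theorem.
\end{proof}

For such a solution, no choice of parameter gives power series for the positions and the time that all converge everywhere. Taking $t=s$ in Theorem \ref{th:main}(iii) shows in addition that the solution is never a meromorphic function of time on the whole of $\C$.

\subsection{Representation orbits}\label{subsec:orbits}

\subsubsection{Trajectories as sets}
The algorithm of \cite{ET} sees a trajectory as a subset of $\R^6$ and ignores the time. Non-zero angular momentum allows us to recover it.

\begin{corollary}\label{cor:orbits}
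Let $q$ be a planar solution with $h\neq0$ and $c\neq0$. Suppose that an arc of its trajectory is contained in $X(\R)$, where $X\colon\C\to\C^6$ is entire and real on $\R$. Then $q$ is homographic. This applies in particular when the arc lies on an affine image of an orbit $\{\exp(sA)x\mid s\in\R\}$, for a real square matrix $A$ of any size.
\end{corollary}

\begin{proof}
Shrink the arc so that it is embedded. There are then an open set $\Omega\subset\R^6$ and real-analytic maps $\Phi$ and $\psi$ on $\Omega$ such that the arc is the zero set of $\Phi$ and $\psi(q(t))=t$ along it. The set of real $s$ for which $X(s)$ lies on the arc is uncountable, so it contains one of its accumulation points, say $s_0$. By analyticity, $\Phi\circ X=0$ near $s_0$. The germ $t=\psi\circ X$ thus satisfies $X=q\circ t$, and it is non-constant because $X$ is. By Equation \eqref{eq:integrals},
\[
2ic\,t'=\sum_k\frac{z_k'w_k-z_kw_k'}{m_k}.
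\]
The right-hand side is entire. So $t$ is entire, and Theorem \ref{th:main} applies.
\end{proof}

Averaging the Lagrange--Jacobi identity shows that periodic solutions have $h<0$. Hence, for a non-homographic planar periodic solution with non-zero angular momentum, the fits sought in \cite{ET} are never exact. This holds for any weights and any speed along the orbit, and it remains true if further frequencies are added. When $c=0$, Theorem \ref{th:main} gives the same conclusion provided that the time is an entire function of the angle.

\subsubsection{Uniform motion}
If the orbit is travelled at constant angular speed, an elementary argument handles any number of bodies. It may well be folklore, and we include it for completeness.

\begin{proposition}
Consider a solution of the Newtonian $N$-body problem in $\R^d$, with positive masses, that is a finite sum $\sum_\lambda a_\lambda e^{i\lambda t}$ with real frequencies. Then all its mutual distances are constant.
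\end{proposition}

\begin{proof}
The squared distances $r_{ij}^2$ are real-valued sums of the same kind. By conservation of energy, so is $V=\sum_{i<j}m_im_j/r_{ij}$. A non-constant real-valued sum has a negative frequency, so it tends to infinity along every upward vertical ray. Choose such a ray, starting at a real time of the solution, that avoids the zeros of the $r_{ij}^2$, and continue the distances along it. Then $V$ tends to $V_0$, the sum of the terms for which $r_{ij}$ is constant. Hence $V$ is constant and equal to $V_0$. The remaining terms are positive at real times and add up to zero, so there are none.
\end{proof}

\section{Conclusion}

At non-zero energy, the solutions of Euler and Lagrange are the only planar motions of three bodies whose positions and time are entire functions of a parameter. Several cases remain outside the argument.

At zero energy, the time scale can be as large as $R^{3/2}$, and the count of Proposition \ref{prop:shape} no longer gives a contradiction. In space, the shape is not described by two functions $u$ and $v$ with three collision values each. With four bodies or more, one would have to control the cancellations between forces, a difficulty familiar from the finiteness problem for central configurations \cite{AK,HM}.

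Finally, our parametrizations are single-valued. If the time is allowed logarithmic singularities, or poles when the masses are exceptional, then each such point contributes a negative term to Equation \eqref{eq:count3}. We do not know how to bound these terms. For this reason, we do not decide whether a non-homographic trajectory can be an algebraic curve.

\appendix
\section{Additional comments}\label{sec:appendix}

\subsection{Notations}

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{||r l||}\hline
Symbol&Meaning\\\hline\hline
$z_k$, $w_k$, $r_k$&Sides of the triangle, their conjugates, their lengths\\\hline
$u$, $v$&Shape coordinates $z_2/z_1$ and $w_2/w_1$\\\hline
$\theta$&Derivative of the time with respect to the parameter\\\hline
$Z$, $W$, $R$, $R_0$&Largest norms of the $z_k$, $w_k$, $r_k$, and smallest norm of the $r_k$\\\hline
$\tau$, $\Li$&A time scale, and the functions that it controls\\\hline
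$\Ce$, $\epsilon$&Complex central shapes, and distance of $(u,v)$ to them\\\hline
$i_z$, $i_w$&Multiplicities of collision\\\hline
$\Sm$&Field of the functions of characteristic $O(S)$\\\hline
\end{tabular}
\end{center}

\subsection{Supplementary results}

The following bound is in the spirit of the root counts of Albouy and Fu \cite{AF}. We give a direct proof.

\begin{lemma}\label{lem:quintic}
For positive masses and any $\sigma\in\{\pm1\}^3$, no root of the binary quintic $E_\sigma$ has a zero coordinate, and every root has multiplicity at most $3$.
\end{lemma}

\begin{proof}
We have $E_\sigma(1,0,-1)=\sigma_2(m_1+m_3)\neq0$, and similarly for the other two coordinates. Since $E_\sigma$ is a real quintic, a root of multiplicity at least $4$ must be real.

If the $\sigma_k$ are equal, then $E_\sigma$ is divisible by $x_i^2+x_ix_j+x_j^2=\frac12(x_1^2+x_2^2+x_3^2)$. This factor has no real root, so the real roots have total multiplicity at most $3$.

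Otherwise, up to a global sign and a cyclic relabelling, $\sigma=(1,-1,1)$. Then $-E_\sigma(x,-1-x,1)$ is Euler's quintic
\[
(m_1+m_2)x^5+(3m_1+2m_2)x^4+(3m_1+m_2)x^3-(m_2+3m_3)x^2-(2m_2+3m_3)x-(m_2+m_3).
\]
By Descartes' rule, it has exactly one positive root, counted with multiplicity. If it had a root of multiplicity at least $4$, it would equal $(m_1+m_2)(x+a)^4(x-b)$ with $a,b>0$. Put $\mu=m_1/(m_1+m_2)<1$. The coefficients of $x^4$ and $x^3$ give $4a-b=2+\mu$ and $6a^2-4ab=1+2\mu$, whence
\[
\mu\,(4a-2)=10a^2-8a+1 .
\]
For $a\ge1$, the right-hand side exceeds $4a-2>0$, so we must have $a<1$. Replacing $x$ by $1/x$ exchanges the roles of $m_1$ and $m_3$, and the same argument gives $1/a<1$. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AF} A.~Albouy and Y.~Fu. Euler configurations and quasi-polynomial systems. \emph{Regular and Chaotic Dynamics}, 12:39--55, 2007.

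\bibitem{AK} A.~Albouy and V.~Kaloshin. Finiteness of central configurations of five bodies in the plane. \emph{Annals of Mathematics}, 176:535--588, 2012.

\bibitem{BB} R.~Broucke and D.~Boggs. Periodic orbits in the planar general three-body problem. \emph{Celestial Mechanics}, 11:13--38, 1975.

\bibitem{Bruns} H.~Bruns. \"Uber die Integrale des Vielk\"orper-Problems. \emph{Acta Mathematica}, 11:25--96, 1887.

\bibitem{EP} A.~J.~Engler and A.~Prestel. \emph{Valued Fields}. Springer, 2005.

\bibitem{ET} H.~Ennes and R.~Tinarrage. LieDetect: Detection of representation orbits of compact Lie groups from point clouds. arXiv:2309.03086, 2023.

\bibitem{Eremenko} A.~Eremenko. Meromorphic traveling wave solutions of the Kuramoto--Sivashinsky equation. \emph{Journal of Mathematical Physics, Analysis, Geometry}, 2:278--286, 2006.

\bibitem{ENZ} A.~Eremenko, T.~W.~Ng and T.~Zhang. Entire solutions of higher order Briot--Bouquet equations. arXiv:2610.20438, 2026.

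\bibitem{HM} M.~Hampton and R.~Moeckel. Finiteness of relative equilibria of the four-body problem. \emph{Inventiones Mathematicae}, 163:289--312, 2006.

\bibitem{Hayman} W.~K.~Hayman. \emph{Meromorphic Functions}. Clarendon Press, 1964.

\bibitem{MPC} A.~J.~Maciejewski, M.~Przybylska and T.~Combot. Non-integrability of the $n$-body problem. arXiv:2502.01426, 2025.

\bibitem{McQ} M.~McQuillan. Diophantine approximations and foliations. \emph{Publications Math\'ematiques de l'IH\'ES}, 87:121--174, 1998.

\bibitem{Moeckel} R.~Moeckel. A computer-assisted proof of Saari's conjecture for the planar three-body problem. \emph{Transactions of the American Mathematical Society}, 357:3105--3117, 2005.

\bibitem{Poincare} H.~Poincar\'e. Sur le probl\`eme des trois corps et les \'equations de la dynamique. \emph{Acta Mathematica}, 13:1--270, 1890.

\bibitem{RR} J.~C.~Rebelo and H.~Reis. Integrability of vector fields and meromorphic solutions. arXiv:2205.08626, 2022.

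\bibitem{Selder} H.~Selder. \"Uber singul\"are Stellen in den Differentialgleichungen des Dreik\"orperproblems. \emph{Sitzungsberichte der Bayerischen Akademie der Wissenschaften, Math.-Naturwiss.\ Klasse}, 1964.

\bibitem{Seybold} H.~Seybold. \"Uber besondere Singularit\"aten in den Differentialgleichungen des Dreik\"orperproblems. \emph{Sitzungsberichte der Bayerischen Akademie der Wissenschaften, Math.-Naturwiss.\ Klasse}, 1967.

\bibitem{Sundman} K.~F.~Sundman. M\'emoire sur le probl\`eme des trois corps. \emph{Acta Mathematica}, 36:105--179, 1913.

\bibitem{Tsy} A.~Tsygvintsev. The meromorphic non-integrability of the three-body problem. \emph{Journal f\"ur die reine und angewandte Mathematik}, 537:127--149, 2001.

\bibitem{Wald} J.~Waldvogel. A new regularization of the planar problem of three bodies. \emph{Celestial Mechanics}, 6:221--231, 1972.

\bibitem{Wintner} A.~Wintner. \emph{The Analytical Foundations of Celestial Mechanics}. Princeton University Press, 1941.

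\bibitem{Zuser} K.~Zuser. Die Riemannsche Fl\"ache des Zweik\"orperproblems. \emph{Sitzungsberichte der Bayerischen Akademie der Wissenschaften, Math.-Naturwiss.\ Klasse}, 1960.

\end{thebibliography}
\end{document}
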